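# Online Sparsification of General Set Systems Is Superlinear and Subquadratic in the Chain Length

Claude

*Autonomous unpublished manuscript*

## Abstract

A theorem of Brakensiek and Guruswami says that every weighted set system of chain length $d$ has a sparsifier with $\widetilde O(d/\varepsilon^2)$ elements. For graphs and matrices, near-optimal sparsifiers can also be chosen *online*, with an irrevocable decision on each arriving element. For general set systems, online sensitivity sampling gives only $\widetilde O(d^2/\varepsilon^2)$.

We show that the near-linear theorem has no online version. There is a set system of chain length at most $d$, on at most $d^3$ points, for which every randomized online algorithm retains $\Omega((d/\log d)^{3/2})$ elements at any fixed accuracy. We also show that the quadratic bound is not optimal: a deterministic online algorithm retains $\widetilde O(d^{5/3}\varepsilon^{-8/3})$ elements for every set system. Finally, our framework gives near-linear size when the stream is known in advance, and near-linear storage in sliding windows.

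## 1 Introduction

Sparsification replaces a dataset by a small weighted subset that answers every query in a given family up to a factor $1\pm\varepsilon$. In the online model, each data point must be weighted or discarded when it arrives. In the classical examples this restriction is cheap. For graph cuts, spectral approximation and $\ell_p$ subspace embeddings it costs polylogarithmic factors on inputs with bounded integer entries [AG09, CMP16, WY23].

Offline, the theory now covers arbitrary set systems. Brakensiek and Guruswami [BG25] proved that one parameter, the *chain length* $d$, determines weighted sparsifiability: size $d$ can be necessary, and $\widetilde O(d/\varepsilon^2)$ always suffices. (We write $\widetilde O$ for bounds that omit logarithmic factors.) This includes cuts, hypergraph cuts, codes and constraint satisfaction problems (CSPs).

Online, the general tool is sensitivity sampling. Kong, Salakhutdinov, Wang and Yang [KSWY21] developed it for general function classes in reinforcement learning. They bound the total online sensitivity by the eluder dimension, placing each point in the first bucket of which it is independent. Chain length is a one-sided eluder dimension, so the same argument sparsifies a set system $\mathcal F$ online with $\widetilde O(d\log|\mathcal F|/\varepsilon^2)$ elements, which is $\widetilde O(d^2/\varepsilon^2)$ in the worst case. Presenting a chain in order forces $d$ elements. This leaves a basic question:

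*Can every set system be sparsified online to a size nearly linear in its chain length?*

We answer it in the negative, and we also improve the quadratic upper bound. The algorithm turns the buckets from the analysis of [KSWY21] into a data structure, in which an element joins a bucket if it is independent of that bucket under enough *guesses* about the query. The lower bound shows that the remaining uncertainty about the query can be exploited once per batch, for about $\sqrt d$ batches. Our results are the following.

- **A polynomial separation (Theorem 3).** Online sparsification can require $\Omega((d/\log d)^{3/2})$ elements, even for an oblivious stream and a guarantee only at its end. If the stream comes in $r\le c\sqrt{d/\log d}$ batches, the worst-case size is $\widetilde\Theta(rd)$.
- **A subquadratic algorithm (Theorem 2).** Size $\widetilde O(d^{5/3}\varepsilon^{-8/3})$ is achievable online, with no dependence on $|\mathcal F|$. The algorithm is deterministic, so it works against adaptive adversaries.
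- **Other settings (Theorems 4 and 5).** Every stream has one weighting of size $\widetilde O(d/\varepsilon^4)$ that is accurate on all prefixes, although no online algorithm can always find it. This gives a sliding-window algorithm with nearly optimal dependence on $d$.

We do not determine the exact online exponent. It lies between $3/2$ and $5/3$.

### 1.1 Closely Related Work

**Sparsification of Set Systems.** The theorem of [BG25] extends the sparsifiers for linear codes of [KPS24]. It has since been simplified and sharpened [BGP26, LMW26]. These constructions see the whole input. We borrow from [KPS24, BG25] the outer loop that sets some elements aside and halves the rest. Streaming algorithms such as those of [BPSS26] may delete and reweight stored elements, which the online model forbids.

**Online Sampling and Eluder Dimension.** The bucket argument of [KSWY21] descends from [RV13], and for graphs it is the forest decomposition of [NI92]. Combinatorial versions of the eluder dimension are studied in [LKFS22]. Kenneth-Mordoch and Sapir [KS25] analyze online importance sampling on adaptive streams. They leave open whether the factor lost in the union bound over queries can be removed for hypergraph cuts and $\ell_p$ embeddings. Goranci et al. [GKPZZ26] remove it for leverage-score sampling. Theorem 3 shows that for general set systems no online algorithm removes it entirely.

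**Borrowed Tools.** We use multiplicative weights [LW94], hyperbolic-cosine balancing [Spe77], and predictors indexed by their mistakes [BPS09, ABD+21]. Revealing a random path one step at a time is standard in online lower bounds, as for set cover [Kor04]. The reduction from sliding windows to prefix sparsifiers follows [BDM+20].

## 2 Preliminaries

### 2.1 Online Sparsification

Let $\mathcal F$ be a family of subsets of a finite set $\mathcal Z$. A stream is a sequence $z_1,\dots,z_n\in\mathcal Z$, possibly with repetitions, where $n\le T$ and $T\ge2$. The algorithm knows $\mathcal F$ and $T$. For $S\in\mathcal F$ write
$$S[t]=\{t'\le t: z_{t'}\in S\}.$$
Weights $w_1,\dots,w_n\ge0$ form an *$\varepsilon$-prefix sparsifier* if, for all $S\in\mathcal F$ and $t\le n$,
$$(1-\varepsilon)|S[t]|\le\sum_{t'\in S[t]}w_{t'}\le(1+\varepsilon)|S[t]| .$$
They form an *$\varepsilon$-sparsifier* if this holds for $t=n$. The *size* is the number of nonzero weights. An online algorithm fixes $w_t$ before it sees $z_{t+1}$. We place no limit on its time or working memory.

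### 2.2 Chain Length

**Definition 1 (Chain Length).** $\mathrm{CL}(\mathcal F)$ is the largest $L$ for which there are $y_1,\dots,y_L\in\mathcal Z$ and $S_1,\dots,S_L\in\mathcal F$ with $y_i\in S_i$ and $y_{i'}\notin S_i$ for all $i'<i$.

Throughout, $d\ge1$ is an upper bound on $\mathrm{CL}(\mathcal F)$.

**Additional Notations.** A time $t$ is *independent* of a set of times $A$ if some $S\in\mathcal F$ has $z_t\in S$ and $S[t-1]\cap A=\emptyset$. Only the part of $A$ before $t$ matters, and independence of $A$ implies independence of every subset of $A$. A set of times $C$ is a *chain* if every $t\in C$ is independent of $C$. Every chain has at most $d$ elements.

## 3 Algorithmic Framework

### 3.1 Online Filtering Procedure

Fix a scale $k$, and consider queries with $|S[t]|\le k$. A *filter* divides the times into buckets $B_1,\dots,B_\lambda$, which are retained, and a set $P$ of *passed* times.

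With $k+1$ buckets, every such query misses some bucket. Putting each time into the first bucket of which it is independent then retains all of $S[t]$, at a cost of $(k+1)d$. We use only
$$\lambda=\lfloor k/(D+1)\rfloor+1$$
buckets, for an integer $0\le D\le k$. Now $S[t]$ meets some bucket in at most $D$ times, and we try to guess this intersection. A *guess* is a set $X\subseteq[T]$ with $|X|\le D$. The next definition measures how much uncertainty about the passed times a guess leaves.

**Definition 2.** A set $C\subseteq P$ is a *$(j,X)$-chain* if there is $W\subseteq[T]$, with $|W|\le k$ and $W\cap C=\emptyset$, such that every $t\in C$ is independent of
$$(B_j\setminus X)\cup(P\setminus W).$$
The *depth* of the partition is the largest size of a $(j,X)$-chain, over all $j\in[\lambda]$ and all guesses $X$.

Every $(j,X)$-chain is a chain, because $C\subseteq P\setminus W$. Its subsets are again $(j,X)$-chains.

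Let $c_t(j,X)$ be the largest size of a $(j,X)$-chain inside $[t]$. It depends only on the first $t$ steps, and it is nondecreasing in $t$. For an integer $1\le g\le k$, define
$$u_t(j,X)=e^{c_t(j,X)/g},\qquad 
\mathsf{score}_t(j)=\frac{\sum_{X:\ t\text{ is independent of }B_j\setminus X}u_{t-1}(j,X)}{\sum_X u_{t-1}(j,X)} .$$

> **Algorithm 1: Online-Filter$(k,D,g)$**
>
> Set $m=\lceil 4dk/g^2\rceil$ and $\tau=1/(6m)$. Start with $P$ and all buckets empty.
>
> At time $t$, add $t$ to the first bucket $B_j$ with $\mathsf{score}_t(j)\ge\tau$. If there is none, add $t$ to $P$.

For $D=0$ this is the first-independent-bucket rule described above.

### 3.2 Algorithmic Framework with Online Filtering

A partition of depth at most $G$ comes with a small family of *predictors*. A predictor is indexed by a bucket $j$, a guess $X$, and a set $C\subseteq[T]$ with $|C|\le G$. At a passed time $t$, let $O$ be the set of earlier passed times at which it output $0$. It outputs $1$ if $t\notin C$ and $t$ is independent of $(B_j\setminus X)\cup O$. Otherwise it outputs $0$.

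Every query with $|S[t]|\le k$ agrees with some predictor on the passed times up to $t$ (Lemma 2). We can therefore halve the passed elements by choosing signs that are balanced for all predictors.

> **Algorithm 2: Sparsification with Online Filtering**
>
> There are levels $0,\dots,H$. Every element enters level $0$, and each level treats its arrivals as its own stream. When an element reaches level $h<H$:
>
> 1. **Filtering.** Give it to one filter for each scale $k=1,2,4,\ldots<2T$. If any filter puts it in a bucket, assign weight $2^h$ and stop.
> 2. **Signing.** Otherwise choose a sign by Lemma 3, applied to the predictors of this level.
> 3. **Forwarding.** If the sign is $-1$, assign weight $0$. If it is $+1$, send the element to level $h+1$ at once.
>
> An element that reaches level $H$ gets weight $2^H$.

Appendix A gives the parameters.

### 3.3 Theoretical Guarantee

**Theorem 1.** *On every stream, Algorithm 1 produces a partition of depth at most $g(2+D\ln(T+1))$. Every bucket has at most $2d+90mD$ elements.*

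To see why, fix a bucket $j$ and take, in hindsight, a maximal family of disjoint $(j,X)$-chains of size $g$. A random subfamily can be merged into one long chain, so the family has at most $m$ members. Up to a factor $e$, the weights $u_t$ grow only at these $mg$ times. Each of them was passed, so its score was below $\tau$. The total weight therefore grows by only a constant factor, which bounds the depth. It also means that a single distribution on guesses accounts for every element of the bucket, and sampling from it bounds the size.

**Theorem 2.** *For every $\mathcal F$ and $\varepsilon\in(0,1)$, Algorithm 2 is deterministic and online, and it outputs an $\varepsilon$-prefix sparsifier of size*
$$O\big(d^{5/3}\varepsilon^{-8/3}\log^7T\big).$$

Ignoring $\varepsilon$ and logarithms, the signing step needs $gD\lesssim k$. The filter then retains about $dk/D+dD^2$ elements, which is $dk^{2/3}$ for $D=k^{1/3}$. Scales above $d$ need no filtering.

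### 3.4 Computational Efficiency

The algorithm enumerates guesses and predictors, and it remembers the whole stream. Like the offline theorem of [BG25], Theorem 2 concerns the size of the sparsifier and gives no polynomial running time.

## 4 A Superlinear Lower Bound

### 4.1 Instance Design

Fix $\varepsilon\in(0,1)$ and put $\kappa=(1+\varepsilon)/(1-\varepsilon)$. Take integers $s\ge8\kappa$ and $1\le r\le s$. The stream has $n=rs^2$ *positions* $p\in[r]\times[s]\times[s]$. The first coordinate is the *batch* of $p$. To each *key* $x\in[s]^r$ we attach three objects.

**Zone.** Let $Y(x)=\{(j,x_j,i):j\in[r],\,i\in[s]\}$. It contains one block of $s$ positions from each batch.

**Blocker.** Let $R(x)$ be a set of at most $rs/(4\kappa)$ positions. Put
$$a=\lceil24\kappa sr\ln s\rceil,\qquad b=\lceil24\kappa s\ln n\rceil .$$
We choose the blockers so that any $a$ positions are disjoint from $R(x)$ for fewer than $b$ keys $x$. Random blockers have this disperser property (Lemma 5).

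**Tags.** Take a prime $q$ with $n<q\le2n$, and distinct points $\alpha_p\in\mathbb F_q$. For $p$ in batch $j$ let
$$\phi_p(x)=\sum_{l=1}^{j-1}x_l\,\alpha_p^{\,l-1}\in\mathbb F_q .$$
This is a Reed–Solomon encoding of $(x_1,\dots,x_{j-1})$. Two keys whose tags agree at $r$ positions of batch $j$ have the same first $j-1$ coordinates.

The ground set $\mathcal Z$ consists of all pairs $(p,v)$ with $v\in\mathbb F_q$. The family $\mathcal F$ consists of the sets
$$S_{x,A}=\{(p,v): v\ne\phi_p(x)\ \text{ or }\ p\in R(x)\cup A\},\qquad x\in[s]^r,\ A\subseteq Y(x).$$
The stream with key $\omega$ lists the elements $(p,\phi_p(\omega))$ batch by batch, in a fixed order.

### 4.2 Theoretical Guarantee

We prove the bound for a wider class of algorithms. An *$r$-batch algorithm* sees each of $r$ batches in full and then irrevocably chooses which of its elements to retain. It may assign weights to the retained elements at the very end.

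**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is $c>0$ such that the following holds for all large $d$ and all $1\le r\le c\sqrt{d/\log d}$. There is a set system with $\mathrm{CL}(\mathcal F)\le d$, $|\mathcal Z|\le d^3$ and $|\mathcal F|\le2^d$ with this property: if a randomized $r$-batch algorithm outputs an $\varepsilon$-sparsifier with probability at least $1/2$ on every stream, then on some fixed stream of length at most $d^{3/2}$ it retains at least $c\,rd/\log d$ elements in expectation.*

*In particular, online algorithms need expected size $\Omega((d/\log d)^{3/2})$.*

The proof has two parts. First, a sparsifier must retain more than half of $Y(\omega)$, but $\omega_j$ stays hidden until batch $j$ has been processed. This forces a constant fraction of the whole stream.

Second, chains are short. The tags force a chain to follow the stream of one key. Once the chain has $a$ elements, the blockers leave fewer than $b$ usable keys. Each of these adds about one block outside a common zone.

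**Remark 1.** By [BG25, Theorem 1.3], each batch has a sparsifier of size $O(d\varepsilon^{-2}\log^6T)$. Theorem 3 says that sparsifying the batches separately is optimal up to logarithmic factors throughout the stated range of $r$.

## 5 Application to Other Settings

### 5.1 Streams Known in Advance

If the future is visible, the chains found in hindsight in the proof of Theorem 1 can be put into the buckets directly.

**Theorem 4.** *Every stream has an $\varepsilon$-prefix sparsifier with integer weights and size $O(d\varepsilon^{-4}\log^{10}T)$.*

So the object that an online algorithm must produce always exists at near-linear size. The polynomial loss in Theorem 3 comes from not knowing the future.

### 5.2 Sliding Windows

In this model stored elements may be deleted or reweighted, and queries concern only the most recent elements.

**Theorem 5.** *A deterministic streaming algorithm that stores $\widetilde O(d/\varepsilon^4)$ weighted, time-stamped elements between arrivals can report, at any time, an $\varepsilon$-sparsifier of any suffix of the stream so far. Conversely, for any fixed window length of at least $\mathrm{CL}(\mathcal F)$, an algorithm that forms its sparsifiers from stored stream elements must sometimes store $\mathrm{CL}(\mathcal F)-1$ of them.*

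## 6 Discussions

### 6.1 Consequences

Theorem 3 rules out any general reduction from online to offline sparsification with polylogarithmic overhead. This holds even when every reweighting of the input has a small sparsifier and the ground set has polynomial size. Near-linear online bounds must use more structure than chain length provides.

### 6.2 Limitations and Future Works

The gap between the exponents $3/2$ and $5/3$ remains open, as does the optimal dependence on $\varepsilon$. Our hard set system is built for the purpose. We do not know whether a fixed finite CSP predicate can separate online sparsifiability from chain length.

## Appendix A. Parameter Setting

Set
$$\Lambda=\lceil\log_2(4T)\rceil,\qquad H=\lceil\log_{4/3}T\rceil,\qquad \gamma=\frac{\varepsilon}{2H},\qquad \beta=\frac{\gamma^2}{12\Lambda^2}.$$
Then $\Lambda\ge3$, and there are at most $\Lambda$ scales. Since $\lambda\le k+1\le2T$, each of $\ln(T+1)$, $\ln\lambda$ and $\ln(4\Lambda)$ is at most $\Lambda$.

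Algorithm 2 treats scale $k$ according to the first case that applies.

- **Large: $\beta k>d$.** Take $D=0$, leave all buckets empty and pass every time. The depth is at most $G=d$.
- **Small: $\beta^2k<1$.** Run Online-Filter$(k,0,1)$. This scale uses no predictors.
- **Medium: otherwise.** Run Online-Filter$(k,D,g)$ with $D=\lfloor(\beta^2k)^{1/3}\rfloor$ and $g=\lfloor\beta k/D\rfloor$. Both lie in $[1,k]$. By Theorem 1 the depth is at most $G=g(2+D\Lambda)$.

A scale with predictors has $N_k\le\lambda(T+1)^{D+G}$ of them. Each gets prior weight $1/(2\Lambda N_k)$. We add one predictor that always outputs $1$, with prior weight $1/2$. The prior weights sum to at most $1$.

## Appendix B. Omitted Proofs

### B.1 Proof of Theorem 1

We begin with the lemma that merges short chains into a long one.

**Lemma 1.** *Let $C_1,\dots,C_p$ be disjoint sets of times, each of size $g$, with union $K$. Let $k'\ge g$. Suppose that for each $i$ there is a set $W_i$, with $|W_i|\le k'$ and $W_i\cap C_i=\emptyset$, such that every $t\in C_i$ is independent of $K\setminus W_i$. Then $p\le4dk'/g^2$.*

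*Proof.* Put each index into a random set $I$ independently with probability $\theta=g/(2k')$, and let
$$C=\bigcup_{i\in I}C_i\ \setminus\ \bigcup_{i\in I}W_i .$$
For each $i\in I$ we have $C\subseteq K\setminus W_i$. Hence $C$ is a chain, and $|C|\le d$. Since $C_i\cap W_i=\emptyset$,
$$|C|\ge\sum_{i\in I}|C_i|-\sum_{i,i'\in I,\ i\ne i'}|C_i\cap W_{i'}| .$$
The $C_i$ are disjoint, so $\sum_i|C_i\cap W_{i'}|\le k'$ for each $i'$. Taking expectations gives
$$d\ge\theta pg-\theta^2pk'=\frac{pg^2}{4k'}.\qquad\square$$

Fix a bucket $j$ and drop it from the notation $c_t$ and $u_t$. Let $N\le(T+1)^D$ be the number of guesses, and let $U_t=\sum_Xu_t(X)$. The first proposition shows that this total barely changes.

**Proposition 1.** *For all $t$, we have $N\le U_t\le e^2N$.*

*Proof.* The lower bound holds because $u_t\ge1$.

After the stream ends, take a maximal family of disjoint sets of size $g$, each of which is a $(j,X)$-chain for some guess $X$. Let $K\subseteq P$ be its union. Lemma 1 with $k'=k$ gives $|K|\le mg$. By maximality, every $(j,X)$-chain has fewer than $g$ elements outside $K$.

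Let $c'_t(X)$ be the largest size of a $(j,X)$-chain inside $K\cap[t]$. Then $c'_t\le c_t\le c'_t+g$. Put $v_t(X)=e^{c'_t(X)/g}$ and $V_t=\sum_Xv_t(X)$. Then
$$v_t\le u_t\le e\,v_t,\qquad V_0=N .$$

In one step $c'_t(X)$ increases by at most $1$. If it increases, then $t\in K$ and $t$ belongs to a $(j,X)$-chain, so $t$ is independent of $B_j\setminus X$. In particular $V_t=V_{t-1}$ for $t\notin K$.

A time $t\in K$ was passed, so $\mathsf{score}_t(j)<\tau$. Using $e^{1/g}-1\le2/g$,
$$V_t-V_{t-1}\le\frac2g\sum_{X:\ t\text{ independent of }B_j\setminus X}u_{t-1}(X)\le\frac{2\tau}{g}U_{t-1}\le\frac{2e\tau}{g}V_{t-1}.$$
Therefore $V_t\le N\exp(2e\tau m)=Ne^{e/3}\le eN$, and $U_t\le e^2N$. $\square$

The second proposition bounds the bucket.

**Proposition 2.** $|B_j|\le2d+90mD$.

*Proof.* Let $\nu(X)=u_n(X)/U_n$. For $t\in B_j$, monotonicity of the weights and Proposition 1 give
$$\Pr_{X\sim\nu}[t\text{ is independent of }B_j\setminus X]\ge\frac{\tau U_{t-1}}{U_n}\ge\frac{\tau}{e^2}.$$
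Let $Y$ be the union of $45m$ independent samples from $\nu$, so that $|Y|\le45mD$. Let $A$ be the set of times in $B_j$ that are independent of $B_j\setminus Y$. Each $t\in B_j$ lies in $A$ with probability at least
$$1-\exp(-45m\tau/e^2)=1-\exp(-7.5/e^2)>1/2 .$$
The set $A\setminus Y$ is contained in $B_j\setminus Y$, so it is a chain. Hence $|B_j|/2\le\mathbb E|A|\le d+45mD$. $\square$

*Proof of Theorem 1.* Proposition 1 gives $e^{c_n(j,X)/g}\le e^2(T+1)^D$ for all $j$ and $X$, which is the depth bound. Proposition 2 is the size bound. $\square$

### B.2 Proof of Theorem 2

We first check that the predictors cover all queries at their scale.

**Lemma 2.** *Consider a partition at scale $k$ of depth at most $G$. If $|S[t_0]|\le k$, then some predictor outputs $\mathbb I\{z_t\in S\}$ at every $t\in P\cap[t_0]$.*

*Proof.* Let $W=S[t_0]$. Since $\lambda(D+1)>k$, there is a bucket $j$ for which $X=W\cap B_j$ has at most $D$ elements. Put $E=(B_j\setminus X)\cup(P\setminus W)$, which is disjoint from $W$, and let
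$$C=\{t\in(P\cap[t_0])\setminus W:\ t\text{ is independent of }E\}.$$
This is a $(j,X)$-chain, so $|C|\le G$.

We show by induction that the predictor $(j,X,C)$ is correct. If it is correct before $t\in P\cap[t_0]$, then its test at time $t$ is independence of $E$. There are two cases.

- If $t\in W$, then $S$ itself witnesses independence, and $t\notin C$. The output is $1$.
- If $t\notin W$, then either $t\in C$ or $t$ is not independent of $E$. The output is $0$. $\square$

The next lemma is the usual online balancing argument.

**Lemma 3.** *Let finitely many predictors have prior weights $\pi_i>0$ with $\sum_i\pi_i\le1$. In each round every predictor announces a bit, and then a sign is chosen. Let $n_i$ be the number of rounds so far in which predictor $i$ announced $1$, and let $\Delta_i$ be the sum of the signs in those rounds. A deterministic rule ensures, at all times and for all $i$,*
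$$|\Delta_i|\le\frac{\gamma n_i}2+\frac{\ln(2/\pi_i)}\gamma .$$

*Proof.* Choose the sign that minimizes
$$\Psi=\sum_i\pi_i\cosh(\gamma\Delta_i)\,e^{-\gamma^2n_i/2}.$$
Averaged over the two signs, each term is multiplied by $1$ or by $\cosh(\gamma)e^{-\gamma^2/2}\le1$. So $\Psi\le1$ always. The claim follows from $\cosh y\ge e^{|y|}/2$. $\square$

Together these lemmas control the error of one level.

**Lemma 4.** *Suppose that at one level, each scale $k$ either runs Online-Filter with $D=0$, or uses the predictors of a partition of depth at most $G$ with*
$$2+D+G\le3\Lambda\beta k. \tag{1}$$
*Then for every $S$ and $t$, the signs given to times in $S[t]$ sum to at most $\gamma|S[t]|$ in absolute value. If the level receives $n'$ elements, it forwards at most $3n'/4+1/\gamma$.*

*Proof.* Assume $S[t]\ne\emptyset$, and take the scale $k$ with $k/2<|S[t]|\le k$.

Suppose this scale runs Online-Filter with $D=0$. One of its $k+1$ buckets is disjoint from $S[t]$. Every time in $S[t]$ has score $1$ for that bucket, so it is not passed and gets no sign.

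Otherwise, note that every signed time is passed at scale $k$. By Lemma 2, some predictor $i$ agrees with $S$ on all signed times up to $t$. By (1),
$$\ln(2/\pi_i)=\ln(4\Lambda N_k)\le\Lambda(2+D+G)\le\gamma^2k/4 .$$
Lemma 3 bounds the absolute value of the sum by $\gamma|S[t]|/2+\gamma k/4\le\gamma|S[t]|$.

Finally, apply Lemma 3 to the constant predictor. The number of positive signs is at most $\frac12(n'+\gamma n'/2+\ln 4/\gamma)\le3n'/4+1/\gamma$. $\square$

*Proof of Theorem 2.* All scores and predictions at time $t$ depend only on $z_1,\dots,z_t$. So the algorithm is online and deterministic.

**Accuracy.** Condition (1) holds at large scales because $2+d\le3d<3\beta k$. At medium scales $G\le2gD\Lambda$ and $2+D\le gD\Lambda$, so (1) follows from $gD\le\beta k$.

Fix $S$ and $t$. Among the elements indexed by $S[t]$, let $a_h$ count those that reach level $h$, and let $f_h$ count those retained there. The sum of their signs at level $h$ is $f_h+2a_{h+1}-a_h$. Lemma 4 therefore gives
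$$|f_h+2a_{h+1}-a_h|\le\gamma a_h .$$
Define $E_H=a_H$ and $E_h=f_h+2E_{h+1}$. Then $E_0$ is the total weight of $S[t]$. Downward induction on $h$ gives
$$(1-\gamma)^{H-h}a_h\le E_h\le(1+\gamma)^{H-h}a_h .$$
Since $\gamma H=\varepsilon/2$, we get $E_0\in(1\pm\varepsilon)|S[t]|$.

**Size.** By Lemma 4, level $H$ receives at most $(3/4)^HT+4/\gamma\le1+4/\gamma$ elements. Now consider a level $h<H$.

A large scale retains nothing. By Theorem 1, a small scale retains at most $2(k+1)d\le4d(k/\beta)^{2/3}$ elements, because $k^{1/3}<\beta^{-2/3}$.

At a medium scale,
$$D\ge\tfrac12(\beta^2k)^{1/3},\qquad g\ge\tfrac12(\beta k^2)^{1/3},\qquad \lambda\le2k/D .$$
By Theorem 1 the number retained is at most
$$\lambda(2d+90mD)=O\!\left(\frac{dk}D+\frac{dk^2}{g^2}+k\right)=O\big(d(k/\beta)^{2/3}+k\big).$$
Summing over the powers of two $k\le d/\beta$ gives $O(d^{5/3}\beta^{-4/3})$ per level. There are $O(\log T)$ levels, and $1/\beta=O(\varepsilon^{-2}\log^4T)$. The total is $O(d^{5/3}\varepsilon^{-8/3}\log^{19/3}T)$. $\square$

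### B.3 Proof of Theorem 3

We use the notation of Section 4.1. First we show that suitable blockers exist.

**Lemma 5.** *There are sets $R(x)$, each of at most $rs/(4\kappa)$ positions, such that any $a$ positions are disjoint from $R(x)$ for fewer than $b$ keys $x$.*

*Proof.* Let $\ell=\lfloor rs/(4\kappa)\rfloor\ge rs/(8\kappa)$. Form each $R(x)$ from $\ell$ independent uniform positions. Put $\rho=1/(8\kappa s)$, so that $\rho\le\ell/n$.

Given $a$ positions and $b$ keys, the probability that all $b$ blockers avoid these positions is $(1-a/n)^{\ell b}\le e^{-\rho ab}$. There are at most $n^as^{rb}$ such choices. By the definitions of $a$ and $b$,
$$a\ln n\le\rho ab/3,\qquad rb\ln s\le\rho ab/3 .$$
So the failure probability is at most $e^{-\rho ab/3}<1$. $\square$

Next we bound the chain length over the whole ground set.

**Lemma 6.** $\mathrm{CL}(\mathcal F)\le1+a+r^2+rs+b(s+1)=O(\kappa s^2\log s)$.

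*Proof.* Take $(y_i,S_i)_{i\le L}$ as in Definition 1. Write $S_i=S_{x^i,A_i}$, and put $x^*=x^L$. For $i<L$ we have $y_i\notin S_L$, so $y_i=(p_i,\phi_{p_i}(x^*))$ for some position $p_i$. The $y_i$ are distinct, so these positions are distinct.

Call $i<L$ *late* if $i>a$ and at least $r$ of $p_1,\dots,p_{i-1}$ lie in the same batch as $p_i$. At most $a+r^2$ indices below $L$ are not late. A late index $i$, with $p_i$ in batch $j$, has two properties.

1. The set $S_i$ avoids $y_1,\dots,y_a$, so $R(x^i)$ avoids $p_1,\dots,p_a$.
2. The set $S_i$ avoids $r$ earlier elements from batch $j$. The tags of $x^i$ and $x^*$ agree at those positions, so the two keys agree in their first $j-1$ coordinates.

By property 1 and Lemma 5, fewer than $b$ distinct keys occur at late indices. Fix one of them, $x$.

At most one index $i$ with $x^i=x$ has $y_i\in S_{x,\emptyset}$, because any later set with key $x$ would contain that $y_i$. Every other late index with key $x$ has $p_i\in Y(x)$, so $p_i=(j,x_j,\cdot)$ for some $j$. There are two possibilities.

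- If $x_j=x^*_j$, then $p_i\in Y(x^*)$. This accounts for at most $rs$ indices over all keys together.
- Otherwise, by property 2, $j$ is the first coordinate at which $x$ and $x^*$ differ. This accounts for at most $s$ indices for the key $x$.

Hence there are at most $rs+b(s+1)$ late indices. $\square$

The last lemma shows that a constant fraction of the stream must be retained.

**Lemma 7.** *Let $\omega$ be a uniformly random key. An $r$-batch algorithm that outputs an $\varepsilon$-sparsifier with probability at least $1/2$ retains at least $n/4$ elements in expectation.*

*Proof.* Let $Q$ be the set of retained positions. Batches $1,\dots,j$ depend only on $\omega_1,\dots,\omega_{j-1}$. So the part of $Q$ in batch $j$ is independent of $\omega_j$, and
$$\mathbb E|Q\cap Y(\omega)|=\mathbb E|Q|/s .$$

Let $A=Y(\omega)\setminus Q$. On this stream, $S_{\omega,\emptyset}$ contains exactly the positions $R(\omega)$, and $S_{\omega,A}$ contains exactly $R(\omega)\cup A$. The two sets agree on $Q$, so they receive the same weight. If the output is an $\varepsilon$-sparsifier, then
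$$(1-\varepsilon)|A|\le(1+\varepsilon)|R(\omega)|\le(1-\varepsilon)rs/4 .$$
So success implies $|Q\cap Y(\omega)|\ge3rs/4$. Hence $\mathbb E|Q|\ge s\cdot\frac12\cdot\frac{3rs}4\ge n/4$. $\square$

*Proof of Theorem 3.* By Lemma 6 there is an absolute constant $C_0\ge2$ such that $\mathrm{CL}(\mathcal F)\le C_0\kappa s^2\ln s$ for all $r\le s$. Take the largest $s$ with $C_0\kappa s^2\ln s\le d$. For fixed $\varepsilon$ we have $s=\Theta(\sqrt{d/\log d})$, and $s\ge8\kappa$ once $d$ is large.

For every $r\le s$,
$$n\le s^3\le d^{3/2},\qquad|\mathcal Z|\le2s^6\le d^3,\qquad|\mathcal F|\le s^r2^{rs}\le2^d .$$
By Lemma 7, some fixed key forces $rs^2/4=\Omega(rd/\log d)$ retained elements in expectation. Every online algorithm is an $r$-batch algorithm, so taking $r=s$ gives the last claim. $\square$

### B.4 Proof of Theorem 4

We run Algorithm 2 one level at a time, with the same $\Lambda,H,\gamma,\beta$ but different filters.

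If $\beta k<1$, use Online-Filter$(k,0,1)$. It retains at most $2(k+1)d\le4d/\beta$ elements.

Otherwise set $D=g=\lfloor\beta k\rfloor$. Start with empty buckets and with every time in $P$. While there is a $(j,X)$-chain of size $g$ for some $j$ and $X$, move it from $P$ to $B_j$. This terminates because $P$ shrinks. The final depth is at most $G=g$, and (1) holds because $2+2g\le4\beta k$.

Let $K$ be the final bucket $j$. Consider a $(j,X)$-chain $C$ that was moved into it, with its set $W$ from Definition 2. Let $B_j$ and $P$ denote the sets just before that move, and put $W'=W\cup(X\cap B_j)$. Then $|W'|\le2k$ and $W'\cap C=\emptyset$. Since $K\subseteq B_j\cup P$,
$$K\setminus W'\subseteq(B_j\setminus X)\cup(P\setminus W).$$
So every $t\in C$ is independent of $K\setminus W'$. Lemma 1 with $k'=2k$ gives $|K|\le8dk/g\le16d/\beta$.

There are $\lambda\le2/\beta$ buckets, so each scale retains $O(d/\beta^2)$ elements. Lemma 4, the accuracy argument of Theorem 2 and the bound for level $H$ apply unchanged. The total size is
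$$O(H\Lambda d/\beta^2)=O(d\varepsilon^{-4}\log^{10}T),$$
and all nonzero weights are powers of two. $\square$

### B.5 Proof of Theorem 5

Add the set $\mathcal Z$ to $\mathcal F$. It can only be the first set in Definition 1, so the chain length grows by at most one.

We first describe a *reduction* of a sequence with integer weights of total at most $2T$. Expand the weights into repeated elements, reverse the order, and apply Theorem 4 with accuracy $\varepsilon/(2\Lambda)$. Then add up the weights of the copies of each element. The result has integer weights and $\widetilde O(d/\varepsilon^4)$ elements. It preserves the weight of every $S$ on every suffix up to a factor $1\pm\varepsilon/(2\Lambda)$.

Divide the stream so far into at most $\Lambda$ dyadic intervals, as in a binary counter, and keep one summary for each. A new element is its own summary. When two intervals have equal length, concatenate their summaries and reduce.

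Each element undergoes at most $\Lambda$ reductions. By induction, each summary is accurate to $1\pm\varepsilon$ on all suffixes of its interval. Taking $S=\mathcal Z$ shows that its total weight is at most twice the length of the interval, so the next reduction is allowed. A suffix of the stream consists of a suffix of one interval together with all later intervals. The summaries therefore give the required sparsifier.

For the converse, take $(y_i,S_i)_{i\le L}$ with $L=\mathrm{CL}(\mathcal F)$. Present $y_L,y_{L-1},\dots,y_1$, followed by copies of $y_1$. For each $i\ge2$ there is a time, no earlier than $L$, at which $y_i$ is the oldest element of the window. It is then the only element of the window in $S_i$, so the sparsifier must contain it. Hence $y_2,\dots,y_L$ are all stored at time $L$. $\square$
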